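\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Destabilization of the NLS--KdV system]{Destabilization of the periodic NLS--KdV system by damping the long wave}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{35Q55, 35Q53, 35B40, 93D15}
\keywords{Schr\"odinger--KdV system, localized damping, growth of Sobolev norms, dissipation-induced instability, unique continuation}

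\begin{abstract}
We study the Schr\"odinger--KdV system on the circle with the physical couplings $\alpha uv$ and $\gamma\partial_x|u|^2$, $\alpha\gamma\neq0$. The feedback of Russell and Zhang acts on the long wave $v$ only, in an arbitrary nonempty open set. This feedback stabilizes the KdV equation, but we show that it destabilizes the coupled system. Every solution that stays bounded in $H^1\times H^1$ converges to a plane wave, modulo phase and in all weaker Sobolev norms. The corresponding data form a set that is meagre, and null for every Gaussian measure with full support. Thus for $\alpha\gamma>0$, when all undamped solutions are bounded, almost every damped solution has unbounded energy.

If $\alpha\gamma>0$, the cubic term is absent and the damping is uniform in space, we prove more: $\|u(t)\|_{H^1}\to\infty$ for every unbounded solution, the growth is at most $t^{1/3}$, and it is at least a positive power of $t$ for an explicit class of data of limited smoothness, which may be arbitrarily small.
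\end{abstract}
\maketitle

\section{Introduction}

\subsection{Setting of the problem}
The interaction of a complex short wave $u$ with a real long wave $v$ on $\T=\R/2\pi\Z$ is described by the case $\nu=0$ of
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
i\partial_tu+\partial_x^2u=\alpha uv+\beta|u|^2u,&(x,t)\in\T\times\R_+,\\
\partial_tv+\partial_x^3v+\frac12\partial_x(v^2)+\mu\partial_xv=\gamma\partial_x(|u|^2)-\nu G^2v,&(x,t)\in\T\times\R_+,\\
(u,v)(x,0)=(u^0,v^0)(x),&x\in\T.
\end{array}\right.
\end{equation}
The choice $\beta=0$ gives the model for resonant capillary-gravity waves \cite{KSK,ACM}. We give $\T$ its normalized measure and write $[h]$ for the mean of $h$ and $\|h\|$ for its $L^2$ norm. The last term of the second equation is the volume-preserving feedback of Russell and Zhang \cite{RZ}:
\[
Gh=g\,(h-[gh]),\qquad g\in C^\infty(\T),\quad g\ge0,\quad [g]=1.
\]
The operator $G$ is self-adjoint, and the support of $g$ may lie in any nonempty open set. Throughout the paper,
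\[
\alpha\gamma\neq0,\qquad \alpha,\beta,\gamma,\mu\in\R,\qquad \nu>0,\qquad \kappa:=\alpha/\gamma .
\]
The mean of $v$ is conserved and can be absorbed in $\mu$ and in the phase of $u$. We therefore work in the real Hilbert spaces
\[
\cH^s=H^s(\T;\mathbb C)\times H^s_0(\T;\R),
\]
where the subscript $0$ means zero mean, and we put $\cH^\infty=\bigcap_s\cH^s$.

Without damping, the system conserves $\|u\|$, the momentum $Q$ and the energy $E$:
\begin{align*}
Q&=\|v\|^2-\frac2\kappa\Im\int_\T\bar u\,u_x,\\
E&=\int_\T\Big\{|u_x|^2+\alpha v|u|^2+\frac\beta2|u|^4+\kappa\Big(\frac12v_x^2-\frac\mu2v^2-\frac16v^3\Big)\Big\}.
\end{align*}
If $\alpha\gamma>0$, these three quantities keep every undamped solution bounded in $\cH^1$; see \cite{ACM}.

Capistrano-Filho and Pampu \cite{CP} considered a variant in which the couplings are the linear terms $i\partial_xv$ and $\Re\partial_xu$. They proved exponential stabilization for large data with one damping in each equation, using the feedback above for the long wave. In their final section they raise the problem of working with only one control. They also ask for control results for the physical couplings, where no conservation law bounds $\|v\|$ by itself. System \eqref{sys} is the natural closed loop at the meeting point of these two problems. Its solutions cannot all decay, because $\|u\|$ is conserved, so the question is the following.

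\medskip
\noindent\textbf{Control problem:} \textit{Does the feedback on the long wave drive the solutions of \eqref{sys} to states in which the long wave is at rest? Does it at least keep them bounded?}
\medskip

We prove that almost no solution remains bounded in the energy space.

\subsection{Known results}

\subsubsection{Stabilization}
For $u=0$, system \eqref{sys} is the damped KdV equation. Its solutions decay exponentially, by \cite{RZ} for small data and by Laurent, Rosier and Zhang \cite{LRZ} for all data. Laurent \cite{La} proved the corresponding result for the cubic Schr\"odinger equation with localized damping. For coupled systems, besides \cite{CP}, there is the null controllability theorem of Araruna, Cerpa, Mercado and Santos \cite{ACMS} for a linear Schr\"odinger--KdV system on an interval.

\subsubsection{Growth of Sobolev norms}
For the defocusing cubic Schr\"odinger equation on $\T^2$, large finite growth was constructed in \cite{CKSTT}, and unbounded orbits are constructed in the recent preprint \cite{Chen}. These results concern specially built solutions and norms above the conserved energy.

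The closest work to ours is that of G\'erard and Grellier \cite{GG}, extended with He in \cite{GGH}. They showed that damping the lowest mode of the cubic Szeg\H o equation produces a nonempty open set of data whose high Sobolev norms tend to infinity. Their proof combines LaSalle's principle with a Lax pair that survives the damping. They obtain density of this set, and growth rates, on a six-dimensional invariant manifold. They also ask whether damping can affect other Hamiltonian equations in the same way. Our results give such an example, for a dispersive physical model and without any use of integrability.

\subsection{Main results}
System \eqref{sys} is locally well-posed in $\cH^1$ (Proposition \ref{lwp}). Let $\cB\subset\cH^1$ be the set of data whose solution exists for all $t\ge0$ and is bounded in $\cH^1$. It contains the data of the plane waves
\begin{equation}\label{pw}
u=Ae^{i(nx-(n^2+\beta|A|^2)t)},\quad v=0,\qquad A\in\mathbb C,\ n\in\Z.
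\end{equation}
The first theorem holds for every $\beta$ and $\mu$, every profile $g$, and every $\nu>0$, however small.

\begin{theorem}\label{T1}
Let $\alpha\gamma\ne0$.
\begin{itemize}
\item[$(i)$] If $(u^0,v^0)\in\cB$, there is $n\in\Z$ such that, for every $\sigma<1$,
\[
\inf_{\vartheta\in\R}\big\|u(t)-\|u^0\|e^{i(nx+\vartheta)}\big\|_{H^\sigma}+\|v(t)\|_{H^\sigma}\longrightarrow0\qquad\text{as }t\to+\infty.
\]
\item[$(ii)$] The set $\cB\cap\cH^s$ is meagre in $\cH^s$ for $1\le s\le\infty$. Moreover, $\cB$ is a null set for every Gaussian measure on $\cH^1$ with full support.
\item[$(iii)$] If $\alpha\gamma>0$, all solutions exist for all $t\ge0$, and
\[
\limsup_{t\to+\infty}E(t)=+\infty\qquad\text{whenever }(u^0,v^0)\in\cH^1\setminus\cB.
\]
\end{itemize}
\end{theorem}

The measures in $(ii)$ include the laws of Gaussian Fourier series with positive variances decaying as fast as one wishes. So the conclusion applies, for example, to small random analytic data.

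For the capillary-gravity model with uniform damping, the upper limit is a true limit and the growth is seen in the short wave. Note that $g\equiv1$ gives $G^2v=v$.

\begin{theorem}\label{T2}
Assume $\alpha\gamma>0$, $\beta=0$ and $g\equiv1$. For every $(u^0,v^0)\in\cH^1$ there is $C>0$ such that, for all $T\ge4$,
\[
\max_{0\le t\le T}\|(u,v)(t)\|_{\cH^1}\le C\min\big\{T^{1/3},\,R\log(2R)\big\},\qquad R=1+\|u(T)\|_{H^1}.
\]
In particular, $\|u(t)\|_{H^1}\to\infty$ as $t\to+\infty$ whenever $(u^0,v^0)\notin\cB$.
\end{theorem}

Finally, a condition on the positive frequencies of $u^0$ alone forces polynomial growth.

\begin{theorem}\label{T3}
Assume $\alpha\gamma>0$, $\beta=0$ and $g\equiv1$. Let $(u^0,v^0)\in\cH^1$. Suppose that, for some $s\in(1,5/4)$ and $c>0$, the Fourier coefficients of $u^0$ satisfy
\begin{equation}\label{tail}
\sum_{n\ge L}|u^0_n|^2\ge cL^{-2s}\qquad\text{for all large }L.
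\end{equation}
Then, for every $\theta<\frac{5-4s}{25+5s}$ and all large $t$,
\[
t^\theta\le\|u(t)\|_{H^1}\le Ct^{1/3}.
\]
\end{theorem}

An example is $u^0=\varepsilon\sum_{n\ge1}n^{-s-1/2}e^{inx}$, $v^0=0$, for any $\varepsilon\ne0$.

\subsection{Heuristic and outline of the manuscript}
The quantity dissipated by the feedback is $Q$, which is not bounded below. For $\alpha\gamma>0$, the momentum of the short wave increases in proportion to what the damping absorbs. When $g\equiv1$ and $\beta=0$, formal averaging gives
\[
\frac{d}{dt}|u_n|^2\approx2\alpha\gamma\nu\sum_{p}\frac{k\,|u_n|^2|u_p|^2}{\nu^2+k^2(k^2+n+p-\mu)^2},\qquad k=n-p,
\]
so each mode feeds all the modes to its right. This resembles induced scattering in plasmas \cite{MRZ}. The formula is only a guide and is not used below.

The proof of Theorem \ref{T1} has three ingredients.
\begin{itemize}
\item LaSalle's principle, as in \cite{GG}, reduces $(i)$ to a \textit{nonlinear unique continuation property}: a bounded solution, defined for all real times, on which the feedback vanishes is a plane wave. The short wave is not observed anywhere.
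\item Every nonzero plane wave is \textit{linearly unstable}. The mechanism is the classical one of Thomson, Tait and Chetaev (see \cite{BKMR}), namely an indefinite quadratic form that decreases. We carry it to infinite dimensions with Keldysh's completeness theorem.
\item The \textit{cone argument} of invariant manifold theory \cite{HPS} shows that the data attracted by plane waves are negligible.
\end{itemize}

Theorems \ref{T2} and \ref{T3} rest on a different observation. For a free Schr\"odinger wave, the space-time frequency of $u_n\bar u_p$ determines the pair $n\neq p$. The flux between modes can therefore be written as a Fourier multiplier applied to $|u|^2$. The KdV equation then turns this flux into a \textit{nonnegative} quadratic form in $v$. The errors are controlled by the total dissipation and the size of the solution, and do not involve the length of the time interval.

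Sections \ref{S2} and \ref{S3} treat the Cauchy problem. Theorem \ref{T1} is proved in Section \ref{S4}, and Theorems \ref{T2} and \ref{T3} in Section \ref{S5}. Section \ref{S6} lists open questions. Appendices \ref{SA} and \ref{SB} contain the spectral analysis and the unique continuation property.

\section{Fourier transform restriction}\label{S2}

\subsection{Definitions and notations}
We write $h_n$ for the Fourier coefficients of $h$ in $x$, $\|h\|_{\ell^1}=\sum|h_n|$, and $\langle y\rangle=(1+y^2)^{1/2}$. A hat denotes the unitary Fourier transform in $t$. We always set $\rho=|u|^2$. The Bourgain norms are
\begin{align*}
\|u\|_{X^{\sigma,b}}&=\|\langle n\rangle^\sigma\langle\tau+n^2\rangle^b\widehat{u_n}(\tau)\|_{\ell^2_nL^2_\tau},\\
\|v\|_{Y^{\sigma,b}}&=\|\langle n\rangle^\sigma\langle\tau-n^3+\mu n\rangle^b\widehat{v_n}(\tau)\|_{\ell^2_nL^2_\tau}.
\end{align*}
The norms of $h$ in $\widetilde X^\sigma$ and $\widetilde Y^\sigma$ are obtained by taking $b=1/2$ and adding $\|\langle n\rangle^\sigma\widehat{h_n}\|_{\ell^2_nL^1_\tau}$. A subscript $T$ denotes restriction to $(-T,T)$.

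\subsection{Overview of the estimates}
The following facts go back to Bourgain \cite{Bou}. See also \cite{ACM,LRZ} and \cite[Section 2]{CP}.

\begin{proposition}\label{known}
Let $\sigma\ge0$. For some $\delta>0$, the following hold uniformly in $0<T<1$.
\begin{itemize}
\item[$(i)$] The spaces $\widetilde X^\sigma_T$ and $\widetilde Y^\sigma_T$ embed in $C([-T,T];H^\sigma)$. The groups $e^{it\partial_x^2}$ and $e^{-t(\partial_x^3+\mu\partial_x)}$ map $H^\sigma$ boundedly into them, respectively. Their Duhamel operators map $X_T^{\sigma,-3/8}$ and $Y_T^{\sigma,-3/8}$ boundedly into them.
\item[$(ii)$] $\|u\|_{L^4(\T\times\R)}\lesssim\|u\|_{X^{0,3/8}}$ and $\|u\|_{X_T^{\sigma,3/8}}\lesssim T^\delta\|u\|_{\widetilde X_T^\sigma}$.
\item[$(iii)$] If $v$ and $w$ have zero mean at all times, the KdV Duhamel integral of $\partial_x(vw)$ has $\widetilde Y_T^\sigma$ norm at most $CT^\delta\|v\|_{\widetilde Y_T^\sigma}\|w\|_{\widetilde Y_T^\sigma}$.
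\end{itemize}
\end{proposition}

\subsection{Auxiliary estimate}
For $\mu=0$, sharp estimates for the coupling terms are proved in \cite{ACM}. We need only a simple version, valid for all $\mu$.

\begin{lemma}\label{coup}
For $\sigma\ge3/4$, $\ \|\partial_x(u\bar w)\|_{Y^{\sigma,-3/8}}\lesssim\|u\|_{X^{\sigma,3/8}}\|w\|_{X^{\sigma,3/8}}$.
\end{lemma}

\begin{proof}
Test against $\phi\in Y^{-\sigma,3/8}$ and assume that all Fourier transforms are nonnegative. Let $n$ and $p$ be the frequencies of $u$ and $w$, and let $k=n-p\neq0$. A signed sum of the three modulations equals $k(k^2+n+p-\mu)$.

If $|n+p-\mu|\ge k^2/2$, then $\langle n\rangle,\langle p\rangle\gtrsim k^2$. Hence $|k|^{1+\sigma}\lesssim\langle n\rangle^\sigma\langle p\rangle^\sigma$, and the $L^4$ estimate gives the result.

Otherwise one modulation is $\gtrsim|k|^3$, and its power $3/8$ absorbs the derivative. Put the corresponding function in $L^2_t$ and the other two in $L^4_t$, using $H^{3/8}(\R)\subset L^4(\R)$. The estimate follows because $H^\sigma(\T)$ is an algebra.
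\end{proof}

\section{Existence of solutions for the damped system}\label{S3}

\begin{proposition}\label{lwp}
For $\sigma\ge3/4$, system \eqref{sys} generates a local flow $\Phi_t$ on $\cH^\sigma$, in both time directions. Each $\Phi_t$ is a smooth diffeomorphism between open subsets of $\cH^\sigma$. A solution can be continued as long as its $\cH^{3/4}$ norm stays bounded. For solutions in $\cH^1$,
\begin{gather}
\|u(t)\|=\|u^0\|,\qquad Q'(t)=-2\nu\|Gv(t)\|^2,\label{Qid}\\
E'(t)=-\kappa\nu\Big(G^2v,\ \gamma\rho-v_{xx}-\mu v-\tfrac12v^2\Big)_{H^1,H^{-1}}.\label{Eid}
\end{gather}
\end{proposition}

\begin{proof}
The terms $uv$, $|u|^2u$ and $G^2v$ are bounded in $L^2(-T,T;H^\sigma)$, with a factor $T^{1/2}$, by the algebra property. The other two nonlinear terms are covered by Proposition \ref{known} and Lemma \ref{coup}, with a factor $T^\delta$. So for small $T$ the Duhamel map is a contraction on a ball of $\widetilde X_T^\sigma\times\widetilde Y_T^\sigma$, within the functions with $[v]=0$. This map is polynomial, hence its fixed point depends smoothly on the data. The inverse of $\Phi_t$ is $\Phi_{-t}$.

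In each multilinear estimate, the derivatives in excess of $3/4$ may be placed on the factor of highest frequency. Thus $T$ can be chosen in terms of the $\cH^{3/4}$ norm only.

For smooth solutions, \eqref{Qid} follows by integration by parts. Identity \eqref{Eid} follows by writing the system as $iu_t=\delta E/\delta\bar u$ and $v_t=\kappa^{-1}\partial_x(\delta E/\delta v)-\nu G^2v$. Both extend to $\cH^1$ by continuous dependence.
\end{proof}

Put $\cN(t)=3+|\mu|+\|(u,v)(t)\|_{\cH^1}$.

\begin{lemma}\label{glob}
If $\alpha\gamma>0$, every $\cH^1$ solution exists for all $t\ge0$. With positive constants depending on the data, and for $t,t'\ge0$,
\begin{gather}
\|v(t)\|^2+\int_0^t\|Gv\|^2\le C(1+\|u(t)\|_{H^1}),\label{vb}\\
c\,\cN(t)^2-C\le E(t)\le C\cN(t)^2,\qquad \cN(t')\le C\cN(t)\ \text{ if }|t-t'|\le2.\label{Eb}
\end{gather}
\end{lemma}

\begin{proof}
Estimate \eqref{vb} follows from \eqref{Qid}. It gives
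\[
\Big|\int v^3\Big|\lesssim\|v\|^{5/2}\|v_x\|^{1/2}\lesssim\cN^{7/4},\qquad \Big|\int v\rho\Big|+\int|u|^4+\|v\|^2\lesssim\cN .
\]
Since $\kappa>0$, the bounds on $E$ follow. By \eqref{Eid} and \eqref{vb}, $|E'|\lesssim\cN^2\lesssim E+C$. Gronwall's inequality gives global existence and the last bound.
\end{proof}

This proves Theorem \ref{T1}$(iii)$.

\section{Destabilization result}\label{S4}

In this section the flow is considered on $\cH^{3/4}$.

\subsection{Proof of Theorem \ref{T1}(i)}
An orbit that is bounded in $\cH^1$ is precompact in $\cH^{3/4}$. Its $\omega$-limit set $\Omega$ is therefore nonempty, compact, connected and invariant in both time directions. It is also bounded in $\cH^1$.

The functional $Q$ is continuous on $\cH^{3/4}$ and monotone along the orbit, so it is constant on $\Omega$. By \eqref{Qid}, every solution in $\Omega$ satisfies $Gv=0$ for all $t\in\R$. By Proposition \ref{rigid} it is a plane wave, and its amplitude is $\|u^0\|$.

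If $u^0=0$, we are done. Otherwise the circles $\{(\|u^0\|e^{i(nx+\vartheta)},0):\vartheta\in\R\}$, $n\in\Z$, are uniformly separated, so $\Omega$ lies in one of them. This gives convergence in $\cH^{3/4}$, and interpolation gives it for all $\sigma<1$. \qed

\subsection{Dynamics near a plane wave}
Fix $n\in\Z$ and $A>0$. Write $u=e^{i(nx-(n^2+\beta A^2)t)}(A+w)$. The linearized system is
\begin{equation}\label{lin}
\left\{\begin{array}{l}
iw_t+w_{xx}+2inw_x=\alpha Av+\beta A^2(w+\bar w),\\
v_t+v_{xxx}+\mu v_x=\gamma A(w+\bar w)_x-\nu G^2v.
\end{array}\right.
\end{equation}
It preserves the condition $[w]=0$. Let $\cL$ be its generator on
\[
\cX=H_0^{3/4}(\T;\mathbb C)\times H_0^{3/4}(\T;\R).
\]

To remove the phase, define on the open set $\{u_n\neq0\}\subset\cH^{3/4}$ the smooth submersion
\[
\pi_n(u,v)=\Big(|u_n|,\ \frac{\bar u_n}{|u_n|}e^{-inx}u-|u_n|,\ v\Big)\in(0,\infty)\times\cX.
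\]
Near the half-line $(0,\infty)\times\{0\}$, put $\Psi(a,w,v)=\pi_n\Phi_1(e^{inx}(a+w),v)$. Since the flow commutes with phase rotations, $\pi_n\Phi_1=\Psi\pi_n$. Every point of the half-line is fixed by $\Psi$, and
\[
d\Psi(A,0,0)=\operatorname{diag}(1,e^{\cL}).
\]

\begin{lemma}\label{cone}
There are a closed neighbourhood $U$ of $(A,0,0)$ and a nonempty open set $\mathcal C\subset(\R\times\cX)\setminus\{0\}$, invariant under multiplication by nonzero real numbers, with the following property. The set
\[
\Sigma=\{y:\ \Psi^j(y)\in U\text{ for all }j\ge0\}
\]
is closed, and no two of its points differ by an element of $\mathcal C$.
\end{lemma}

\begin{proof}
Let $\mathsf T=d\Psi(A,0,0)$. By Proposition \ref{spec}, there is $r>1$ such that the circle $|\lambda|=r$ does not meet the spectrum of $\mathsf T$ and some eigenvalue lies outside it. Let $y=y_++y_-$ be the corresponding spectral splitting. For suitable equivalent norms and some $\epsilon>0$,
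\[
|\mathsf Ty_+|\ge(r+\epsilon)|y_+|,\qquad|\mathsf Ty_-|\le(r-\epsilon)|y_-|.
\]
Use the norm $|y|=\max(|y_+|,|y_-|)$ and put $\mathcal C=\{|y_+|>|y_-|\}$. Let $U$ be a closed ball centred at $(A,0,0)$ on which $\Psi-\mathsf T$ is $\epsilon$-Lipschitz. Then $\Sigma$ is closed.

Suppose that $y,y'\in U$ and that $d=y-y'$ satisfies $|d_+|\ge|d_-|$. Then $d'=\Psi(y)-\Psi(y')$ satisfies
\[
|d'_+|\ge r|d_+|\ge|d'_-|.
\]
If $y,y'\in\Sigma$, this can be iterated indefinitely. Since $U$ is bounded, $d_+=0$, so $d\notin\mathcal C$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}(ii)}
Let $\mathcal D$ be a dense linear subspace of $\cH^1$. Call a closed set $\mathcal F\subset\cH^{3/4}$ \emph{thin} if there is $e\in\mathcal D\setminus\{0\}$ such that each line parallel to $e$ meets $\mathcal F$ at most once. We claim that $\cB$ is covered by countably many thin sets.

The set $\{u^0=0\}$ is thin. For each $n$, cover the half-line of fixed points by the interiors of countably many neighbourhoods $U_{n,i}$ given by Lemma \ref{cone}. Let $\Sigma_{n,i}$ and $\mathcal C_{n,i}$ be the associated sets. By part $(i)$, each $z\in\cB$ with $u^0\ne0$ satisfies
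\[
\pi_n\Phi_j(z)\in\Sigma_{n,i}\qquad\text{for some integers }n,i,j.
\]
Fix these integers and put $\Theta=\pi_n\Phi_j$. This is a smooth submersion on an open subset of $\cH^{3/4}$, because $\Phi_j$ is a diffeomorphism.

Let $z$ be in the domain of $\Theta$. The set $d\Theta(z)^{-1}(\mathcal C_{n,i})$ is open and nonempty, so it contains some $e\in\mathcal D$. Choose a closed ball $B$ about $z$ such that, for $z'\in B$, the vectors $d\Theta(z')e$ stay in one closed ball contained in $\mathcal C_{n,i}$. If $z'$ and $z'+te$ lie in $B$ and $t\ne0$, then
\[
\Theta(z'+te)-\Theta(z')=t\int_0^1d\Theta(z'+\lambda te)e\,d\lambda\in\mathcal C_{n,i}.
\]
By Lemma \ref{cone}, $B\cap\Theta^{-1}(\Sigma_{n,i})$ is thin. Countably many such balls cover the domain of $\Theta$, which proves the claim.

Take first $\mathcal D=\cH^\infty$. The intersection of a thin set with $\cH^s$ is then closed and has empty interior in $\cH^s$. So $\cB\cap\cH^s$ is meagre.

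Next take a Gaussian measure with full support. Its Cameron--Martin space is dense in $\cH^1$, and translations by its elements preserve null sets \cite{Bog}. Let $\mathcal D$ be this space. We finish with a standard argument on Gaussian null sets (compare \cite{Ph}). If $\mathcal F$ is thin, the sets $(\mathcal F\cap\cH^1)+te$, $t\in\R$, are pairwise disjoint. They cannot all have positive measure, so they are all null. Hence $\cB$ is null. \qed

\section{Growth results}\label{S5}

In this section $\alpha\gamma>0$, $\beta=0$ and $g\equiv1$. Fix a solution in $\cH^1$ and a time $T\ge4$, and set
\[
N=\max_{[0,T]}\cN,\qquad R=1+\|u(T)\|_{H^1}\le N,\qquad f=-i\alpha uv.
\]
Implicit constants depend on the coefficients and the data. They do not depend on $T$, nor on the objects $t_0,t_1,L,m$ introduced below. On $[0,T]$, estimate \eqref{vb} and the inequality $\|h\|_{\ell^1}^2\lesssim\|h\|\|h\|_{H^1}$ give
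\begin{equation}\label{basic}
\begin{gathered}
\|u\|_{\ell^1}^2+\|v\|^2\lesssim N,\qquad\|v\|_{\ell^1}^2\lesssim N\|v\|,\\
\int_0^T\|v\|^2\lesssim R,\qquad\int_0^T\big(\|f\|^2+\|v\|^4\big)\lesssim NR.
\end{gathered}
\end{equation}

\subsection{Space-time formulation}
Fix a smooth nondecreasing function $\chi$, equal to $0$ for $t\le0$ and to $1$ for $t\ge1$, with $\chi(t)^2+\chi(1-t)^2=1$. For a function $F$ of time, define the local average
\[
F_*(t)=\int_0^1(\chi^2)'(y)F(t+y)\,dy.
\]
Given $0\le t_0$ and $t_0+1\le t_1\le T-1$, let $\eta(t)=\chi(t-t_0)\chi(t_1+1-t)$. Then
\[
\int\eta^2F'\,dt=F_*(t_1)-F_*(t_0).
\]

For $k\ge1$ and $n\in\Z$, put $z_{k,n}=u_n\bar u_{n-k}$ and
\[
V_k=\widehat{\eta v_k},\quad\widetilde V_k=\widehat{\eta'v_k},\quad W_k=\tfrac12\widehat{\eta(v^2)_k},\quad Z_{k,n}=\widehat{\eta z_{k,n}},\quad\varrho_k=\widehat{\eta\rho_k}=\sum_nZ_{k,n}.
\]
We write $\iint=\sum_{k\ge1}\int d\tau$, and $\|\cdot\|_2$ for the corresponding $L^2$ norm. By \eqref{basic},
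\begin{equation}\label{VW}
\|V\|_2^2+\|\widetilde V\|_2^2\lesssim R,\qquad\sup_k\|W_k\|_{L^2_\tau}^2\lesssim NR.
\end{equation}
Define the variable $\zeta$ and the symbol $\Lambda$ by
\[
\tau=k^2-2k\zeta,\qquad\Lambda=\Lambda_k(\zeta)=k^2-k+2\zeta-\mu.
\]
For a free Schr\"odinger wave, $z_{k,n}$ oscillates at the frequency $\zeta=n$. Note that $\Lambda\approx k^2+\zeta$ when $\zeta\ge N$. The KdV equation becomes
\begin{equation}\label{kdv}
\gamma\varrho=-\Big(\Lambda+\frac{i\nu}k\Big)V+W+\frac ik\widetilde V.
\end{equation}
In particular $\|\Lambda V\|_2<\infty$. The same identity holds with $\eta'$ in place of $\eta$. Since $\eta'$ is supported in two unit intervals and $\|v\|_{L^\infty}+\|\rho\|\lesssim N$, it yields
\begin{equation}\label{Vt}
\|\Lambda\widetilde V\|_2\lesssim NR^{1/2}.
\end{equation}
The Schr\"odinger equation gives $2ik(n-\zeta)Z_{k,n}=r_{k,n}$, where $r_{k,n}$ is the Fourier transform of
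\[
(\eta f+\eta'u)_n\,\bar u_{n-k}+u_n\,\eta\bar f_{n-k}.
\]

\begin{lemma}\label{freeze}
For every Lipschitz function $a$ on $\R$,
\begin{equation}\label{fr}
a(\zeta)\varrho_k-\sum_na(n)Z_{k,n}=\sum_n\frac{a(\zeta)-a(n)}{2ik(n-\zeta)}\,r_{k,n}.
\end{equation}
Let $S_k=\sum_n|r_{k,n}|$ and, for $L\ge N$, let $S^L_k=\sum_{n-k>L/2}|r_{k,n}|$. Then
\[
\|S\|_2\lesssim NR^{1/2},\qquad\|S^L\|_2\lesssim N^{3/2}R^{1/2}L^{-1/2}.
\]
\end{lemma}

\begin{proof}
Since $u$ is bounded in $H^1$ on $[0,T]$, we have $\sum_n\langle n\rangle\|Z_{k,n}\|_{L^2_\tau}<\infty$. So \eqref{fr} follows by summing the equations for $Z_{k,n}$.

Let $h=\eta f+\eta'u$, so that $\|h\|_{L^2_{t,x}}\lesssim(NR)^{1/2}$, and let $\omega_p=N+|p|$. For $P\subset\Z$, the Cauchy--Schwarz inequality in $p$ and Plancherel's theorem give
\[
\Big\|\sum_{p\in P}\big|\widehat{h_{p+k}\bar u_p}\big|\Big\|_2\le\Big(\sum_{p\in P}\omega_p^{-2}\Big)^{1/2}\|h\|_{L^2_{t,x}}\sup_{[0,T]}\|\omega_pu_p\|_{\ell^2}.
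\]
The last factor is $\lesssim N$. The first is $\lesssim N^{-1/2}$ for $P=\Z$, and $\lesssim L^{-1/2}$ for $P=\{p>L/2\}$. The term $u_n\eta\bar f_{n-k}$ is treated in the same way, with the weight $\omega_n$.
\end{proof}

\subsection{Almost monotone quantities}
Let $L\ge N$. We say that $m\in C^{1,1}(\R)$ is an \emph{$L$-weight} if it is nondecreasing, vanishes on $(-\infty,L]$, and satisfies $|m''|\le2$. Put
\[
F(t)=\sum_nm(n)|u_n(t)|^2,\qquad D=D_k(\zeta)=\frac{m(\zeta)-m(\zeta-k)}k.
\]
The function $D_k$ is $2$-Lipschitz and vanishes for $\zeta\le L$. For $\zeta>L$ it satisfies $0\le D_k(\zeta)\le2\zeta\lesssim\Lambda$. Since $v$ is real,
\begin{equation}\label{Fp}
F'=2\alpha\Im\sum_{n,p}m(n)v_{n-p}u_p\bar u_n=2\alpha\Im\sum_{k\ge1}\sum_nkD_k(n)\,v_k\bar z_{k,n}.
\end{equation}
The next estimate is the key to this section.

\begin{proposition}\label{key}
Let $m$ be an $L$-weight, and let $\Gamma$ be the set of $(k,\tau)$ with $\zeta>L$ or $k>L/2$. Then
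\[
\Big|F_*(t_1)-F_*(t_0)-2\kappa\nu\iint D|V|^2\Big|\lesssim NR^{1/2}\|\mathbf 1_\Gamma V\|_2+N^{3/2}RL^{-1/2}\log L.
\]
\end{proposition}

\begin{proof}
Multiply \eqref{Fp} by $\eta^2$, integrate, and apply Plancherel's theorem. Then use \eqref{fr} with $a=kD_k$. The quotient in \eqref{fr} has modulus at most $1$, and vanishes unless $\zeta>L$ or $n>L$. Outside $\Gamma$, only terms with $n-k>L/2$ remain. Hence
\[
F_*(t_1)-F_*(t_0)=2\alpha\Im\iint kDV\bar\varrho+O\big(\|\mathbf 1_\Gamma V\|_2\|S\|_2+\|V\|_2\|S^L\|_2\big).
\]
This error is acceptable by Lemma \ref{freeze} and \eqref{VW}.

Now insert \eqref{kdv}. The term containing $\Lambda$ is real and drops out, so
\[
\gamma\Im(kDV\bar\varrho)=\nu D|V|^2-D\Re\big(V\overline{\widetilde V}\big)+\Im\big(kDV\overline W\big).
\]
The first term is the main one. By \eqref{Vt}, the integral of the second is $O(NR^{1/2}\|\mathbf 1_\Gamma V\|_2)$.

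For the third term, set $a_k(\zeta)=kD_k(\zeta)/(\Lambda_k(\zeta)+i\nu/k)$. This function vanishes for $\zeta\le L$. For $\zeta>L$ it satisfies
\[
|a_k|\lesssim\min\Big(k,\frac\zeta k\Big),\qquad|\Im a_k|+\frac{|a_k'|}k\lesssim\frac1{k^2+L}.
\]
By \eqref{kdv} again,
\[
\Im\big(kDV\overline W\big)=-\gamma\Im\big(a\varrho\overline W\big)+(\Im a)|W|^2+\frac1k\Re\big(a\widetilde V\overline W\big).
\]
Apply \eqref{fr} to $a_k\varrho_k$ and use \eqref{VW}. We find that $|\iint\Im(kDV\overline W)|$ is bounded by a constant times
\[
\Big|\iint\sum_na_k(n)Z_{k,n}\overline{W_k}\Big|+\sum_{k\ge1}\frac{NR+(NR)^{1/2}\big(\|S_k\|_{L^2_\tau}+\|\Lambda\widetilde V_k\|_{L^2_\tau}\big)}{k^2+L}.
\]
By the Cauchy--Schwarz inequality, the last sum is $\lesssim NRL^{-1/2}+N^{3/2}RL^{-3/4}$.

In the remaining term we return to the time variable and use $|(v^2)_k|\le\|v\|^2$. This bounds it by
\[
CR\,\sup_{[0,T]}\ \sum_{n>L}\sum_{k\ge1}\frac nk\,|u_n||u_{n-k}|.
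\]
The part of the double sum with $k>n/2$ is at most
\[
2\|u\|_{\ell^1}\sum_{n>L}|u_n|\lesssim N^{3/2}L^{-1/2}.
\]
For $k\le n/2$ we use $2|u_n||u_{n-k}|\le|u_n|^2+|u_{n-k}|^2$. This part is at most
\[
C\sum_{n>L/2}n\log(2n)|u_n|^2\lesssim N^2L^{-1}\log L.
\]
Since $L\ge N$, the proposition follows.
\end{proof}

One normal form transformation allows us to pass from averages to pointwise values.

\begin{lemma}\label{short}
Let $m$ be an $L$-weight. If $t,t'\in[0,T]$ and $|t-t'|\le1$, then
\[
|F(t)-F(t')|\lesssim N^2R^{1/2}L^{-1/2}.
\]
\end{lemma}

\begin{proof}
Put $b_{k,n}=kD_k(n)/(\nu-ik\Lambda_k(n))$. It vanishes for $n\le L$, and for $n>L$ we have $|b_{k,n}|\lesssim n/(k^2+n)\le\sqrt n/k$. Let $B=2\alpha\Im\sum_{k,n}b_{k,n}v_k\bar z_{k,n}$. By \eqref{Fp} and the equations,
\[
(F+B)'=2\alpha\Im\sum_{k,n}b_{k,n}\Big\{ik\big(\gamma\rho-\tfrac12v^2\big)_k\bar z_{k,n}+v_k\big(\bar f_nu_{n-k}+\bar u_nf_{n-k}\big)\Big\}.
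\]
For any $h$ we have $(\sum_{n>L}n|h_n|^2)^{1/2}\le L^{-1/2}\|h\|_{H^1}$. Also $\sum_{k\geq1}|v_k|/k\lesssim\|v\|$, $\|f\|\lesssim N$ and $\|f\|_{H^1}\lesssim N^2$. The Cauchy--Schwarz inequality in $n$ gives $|B|\lesssim N^2L^{-1/2}$ and
\[
|(F+B)'|\lesssim L^{-1/2}\big\{N(\|u\|_{\ell^1}^2+\|v\|_{\ell^1}^2)+N^2\|v\|\big\}\lesssim L^{-1/2}N^2(1+\|v\|).
\]
Integrate between $t$ and $t'$ and use \eqref{basic}.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}
\emph{The bound in terms of $R$.} By \eqref{kdv}, the transform of $\eta(\gamma\rho-v_{xx}-\mu v-v^2/2)_k$ equals
\[
(k-2\zeta)V_k+\frac ik(\widetilde V_k-\nu V_k).
\]
Since $\int\overline{V_k}\widetilde V_k\,d\tau=\int\eta\eta'|v_k|^2\,dt$ is real, \eqref{Eid} becomes
\begin{equation}\label{Est}
E_*(t_1)-E_*(t_0)=2\kappa\nu\iint(2\zeta-k)|V|^2.
\end{equation}

Take $L=N$ and $m(y)=(y-N)_+^2$. The error in Proposition \ref{key} is then $O(NR\log N)$. Since $D\geq 0$,
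\begin{equation}\label{mon}
F_*(t_0)\le F_*(t_1)+CNR\log N.
\end{equation}
Moreover, $2m'(y)-2y\ge2|y|-4N$ for all $y$. Averaging over $y\in[\zeta-k,\zeta]$ gives
\[
2D-(2\zeta-k)\ge c(k+|\zeta|)-4N.
\]
Now take $t_0=0$, and subtract \eqref{Est} from twice the relation in Proposition \ref{key}. With $J=\iint(k+|\zeta|)|V|^2$, we obtain
\begin{equation}\label{EF}
E_*(t_1)+cJ\le2F_*(t_1)+CNR\log N.
\end{equation}
As $F\le N^2$ and $E\ge-C$, this implies
\begin{equation}\label{J}
J\lesssim N^2\log N\qquad\text{for }t_0=0,\ 1\le t_1\le T-1.
\end{equation}

Let $1\le t\le T-2$. We apply \eqref{Eb}, \eqref{EF}, \eqref{mon} and Lemma \ref{short} in turn, and use $F(T)\le R^2$:
\[
\cN(t)^2\lesssim F_*(T-1)+NR\log N\lesssim R^2+N^{3/2}R^{1/2}+NR\log N.
\]
By \eqref{Eb}, the same bound holds for $N^2$. Young's inequality gives $N\lesssim R\log N$, and hence
\begin{equation}\label{NR}
N\lesssim R\log(2R).
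\end{equation}

\emph{The bound in terms of $T$.} Let $I$ be an interval of length less than $1$. Proposition \ref{known} and the dual of its $L^4$ estimate give
\[
\|u\|_{L^4(\T\times I)}\lesssim\|u^0\|+\|uv\|_{L^{4/3}(\T\times I)}\le\|u^0\|+\|v\|_{L^2(\T\times I)}\|u\|_{L^4(\T\times I)}.
\]
By \eqref{basic}, $[0,T]$ splits into $O(T+N)$ such intervals on which the last term can be absorbed. Thus $\int_0^T\|\rho\|^2\lesssim T+N$.

By \eqref{Eid} and $|\int v^3|\lesssim\|v\|^{5/2}\|v_x\|^{1/2}$,
\[
E'=-\kappa\nu\int_\T\Big(v_x^2-\mu v^2-\frac12v^3+\gamma v\rho\Big)\le C\big(\|v\|^2+\|v\|^{10/3}+\|v\|\|\rho\|\big).
\]
Integrating and using \eqref{Eb} and \eqref{basic}, we get $N^2\lesssim N^{5/3}+N^{1/2}(T+N)^{1/2}$. Therefore $N\lesssim T^{1/3}$.

Finally, if $\|u(T)\|_{H^1}$ is bounded along a sequence $T\to\infty$, then \eqref{NR} shows that the data belong to $\cB$. \qed

\subsection{Proof of Theorem \ref{T3}}
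Only the lower bound remains to be proved. Fix $\lambda>5/(5-4s)$ and put $L=C_1N^\lambda$, where $C_1$ is a large constant.

\emph{Step 1. The tail persists.} Let $m_0$ be nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[3,\infty)$, with $|m_0''|\le2$. Then $m(y)=L^2m_0(y/L)$ is an $L$-weight. For $t_0=0$, estimate \eqref{J} gives
\[
\|\mathbf 1_\Gamma V\|_2^2\lesssim J/L\lesssim N^2L^{-1}\log N.
\]
Since $D\ge0$, Proposition \ref{key} and Lemma \ref{short} yield
\[
F(t)\ge F(0)-CN^{5/2}L^{-1/2}\log L,\qquad0\le t\le T.
\]
By \eqref{tail}, $F(0)\gtrsim L^{2-2s}$. As $\lambda(5/2-2s)>5/2$, the error is at most $F(0)/2$ when $C_1$ is large, independently of $T$. Thus $\sum_{n>L}|u_n(t)|^2\gtrsim L^{-2s}$ on $[0,T]$.

For every $K>0$ we have $\sum_{|n|>K}|u_n|^2\le N^2K^{-2}$. Take $K=C_2NL^s$. If $C_1$ and $C_2$ are large enough, then on $[0,T]$
\begin{equation}\label{two}
\sum_{L<n\le K}|u_n|^2\gtrsim L^{-2s},\qquad\sum_{|p|\le L}|u_p|^2\ge\frac12\|u^0\|^2>0.
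\end{equation}

\emph{Step 2. A persistent tail excites the long wave.} Take $t_0=0$ and $t_1=T-1$, so that $\eta=1$ on $[1,T-1]$. The pairs $(n,p)$ in \eqref{two} satisfy $1\le n-p\le2K$. Hence
\begin{equation}\label{low}
TL^{-2s}\lesssim\sum_{k\le2K}\ \sum_{1\le n\le K}\|Z_{k,n}\|_{L^2_\tau}^2.
\end{equation}
Given signs $\epsilon_n=\pm1$, apply \eqref{fr} to $a(\zeta)=\sum_{1\le n\le K}\epsilon_n(1-|\zeta-n|)_+$. This function is $2$-Lipschitz, bounded by $1$ and supported in $[0,K+1]$. Therefore
\[
\Big|\sum_{1\le n\le K}\epsilon_nZ_{k,n}\Big|\le\mathbf 1_{\{|\zeta|\le2K\}}|\varrho_k|+S_k.
\]
Square, average over the signs, integrate in $\tau$ and sum over $k\le2K$. For $k,|\zeta|\le2K$ we have $|\Lambda+i\nu/k|^2\lesssim K^3(k+|\zeta|)$. By \eqref{kdv}, \eqref{VW}, Lemma \ref{freeze} and \eqref{J}, the right side of \eqref{low} is
\[
\lesssim K^3J+KNR+N^2R\lesssim K^3N^2\log N.
\]
Consequently
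\[
T\lesssim L^{2s}K^3N^2\log N\lesssim N^{5+5s\lambda}\log N.
\]
By \eqref{NR}, $\|u(T)\|_{H^1}\ge T^\theta$ for all large $T$, provided that $\theta<1/(5+5s\lambda)$. Letting $\lambda$ decrease to $5/(5-4s)$ gives the stated range of $\theta$. \qed

\section{Further comments and open issues}\label{S6}

\subsection{Only one control acting}
For the linear couplings of \cite{CP}, the feedback $-G^2v$ dissipates the positive quantity $\|u\|^2+\|v\|^2$. For the physical couplings, the conservation law that contains $\|v\|^2$ is the indefinite quantity $Q$. Theorem \ref{T1} shows that this difference changes the dynamics: the feedback generically destroys the boundedness that holds for $\alpha\gamma>0$ without it. Our results concern this feedback only. They do not rule out other feedback laws, and they do not address open-loop controllability.

\subsection{Limits and rates}
For localized damping, or for $\beta\ne0$, we prove unboundedness but neither a limit nor a rate. Section \ref{S5} uses that the dissipation controls $\int\|v\|^2\,dt$, and that the Schr\"odinger equation is free when $v=0$. For $\alpha\gamma<0$ we have not excluded blow-up in finite time.

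\medskip
\noindent\textbf{Question $\mathcal A$:} For $\alpha\gamma>0$, does $E(t)\to+\infty$ outside $\cB$, for every $g$ and every $\beta$?
\medskip

The exponent in Theorem \ref{T3} tends to $1/30$ as $s\downarrow1$, and we do not expect it to be optimal. The formal equation of the introduction suggests that a narrow packet at frequency $n>0$ drifts with speed of order $n^{-2}$, which corresponds to $n\sim t^{1/3}$.

\medskip
\noindent\textbf{Question $\mathcal B$:} Is the exponent $1/3$ in Theorem \ref{T2} attained?

\appendix

\section{Spectral analysis of the linearized system}\label{SA}

We use Keldysh's theorem in the following form \cite[\S4]{Ma}. Let $\cL_0$ be a skew-adjoint operator whose resolvent belongs to a Schatten class, and let $P$ be compact relative to $\cL_0$. Then $\cL_0+P$ has compact resolvent, and its generalized eigenvectors span a dense subspace.

\begin{proposition}\label{spec}
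Let $A>0$ and $n\in\Z$, and let $\cL$ be the generator of \eqref{lin} on $\cX$. The spectrum of $e^\cL$ in $\{|\lambda|>1\}$ is nonempty and consists of isolated eigenvalues of finite multiplicity.
\end{proposition}

\begin{proof}
\emph{Step 1. The essential spectrum.} We use the norm $\||\partial_x|^{3/4}\cdot\|$. Complexify $\cX$ by treating $w$ and $w^\sharp=\bar w$ as independent. In the variables $(w,w^\sharp,v)$,
\[
\cL=\cL_0+B-\nu\operatorname{diag}(0,0,G^2),
\]
where, on the mode $k\ne0$,
\[
\cL_0=i\operatorname{diag}\big(-k^2-2nk-\beta A^2,\ k^2-2nk+\beta A^2,\ k^3-\mu k\big),
\]
\[
B=i\begin{pmatrix}0&-\beta A^2&-\alpha A\\ \beta A^2&0&\alpha A\\ \gamma Ak&\gamma Ak&0\end{pmatrix}.
\]
For large $|k|$, the first two entries of $\cL_0$ differ by $\gtrsim k^2$, and each differs from the third by $\gtrsim|k|^3$. So there is a matrix multiplier $K=O(k^{-2})$ with $[\cL_0,K]=-B$ for $|k|\ge k_0$. Set $K=0$ for $|k|<k_0$, with $k_0$ so large that $\|K\|<1/2$. Both $I+K$ and its inverse preserve the domain of $\cL_0$. For $|k|\geq k_0$,
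\begin{equation}\label{conj}
(I+K)^{-1}(\cL_0+B)(I+K)=\cL_0+(I+K)^{-1}BK=\cL_0+O(1/|k|).
\end{equation}

The operator $G^2$ is multiplication by $g^2$ plus a smoothing operator of finite rank. On $H_0^{3/4}$ it therefore differs by a compact operator from the nonnegative operator $|\partial_x|^{-3/4}G^2|\partial_x|^{3/4}$. Hence $(I+K)^{-1}\cL(I+K)$ is a compact perturbation of the generator of a contraction semigroup. By Duhamel's formula, $e^\cL$ is similar to a contraction plus a compact operator. So its spectrum in $\{|\lambda|>1\}$ consists of isolated eigenvalues of finite multiplicity.

\emph{Step 2. There are no imaginary eigenvalues.} The quadratic form
\[
q(w,v)=\|v\|^2-\frac2\kappa\Im\int_\T\bar ww_x
\]
is continuous on the real space $\cX$. Along \eqref{lin},
\begin{align*}
\frac d{dt}\Im\int_\T\bar ww_x&=2\alpha A\int_\T v\Re w_x,\\
\frac d{dt}\|v\|^2&=4\gamma A\int_\T v\Re w_x-2\nu\|Gv\|^2.
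\end{align*}
Thus $q'=-2\nu\|Gv\|^2$.

Suppose that $\cL\phi=i\tau\phi$, with $\tau\in\R$ and $\phi=(w,w^\sharp,v)$. The real and imaginary parts of $e^{i\tau t}\phi$, in the sense of the complexification, are periodic solutions of \eqref{lin}. So $q$ is constant along them, and $Gv=0$. Then $(\cL_0+B)\phi=i\tau\phi$, and \eqref{conj} shows that $\phi$ is a trigonometric polynomial.

Since $Gv=0$, the function $v$ is constant on an interval. Being a trigonometric polynomial of zero mean, it vanishes. The third equation now gives $w^\sharp=-w$. The first two give
\[
\tau w_k=-(k^2+2nk)w_k=(k^2-2nk)w_k .
\]
Hence $w_k=0$ for all $k\ne0$, and $\phi=0$.

\emph{Step 3. There is an unstable eigenvalue.} The operator $\cL_0$ is skew-adjoint with Hilbert--Schmidt resolvent, and $\cL-\cL_0$ is compact relative to it. By Keldysh's theorem, the union of the finite-dimensional invariant subspaces is dense in $\cX$. The set $\{q<0\}$ is open, and it contains one of the two points $(e^{\pm ix},0)$. So some finite-dimensional invariant subspace contains a point $z$ with $q(z)<0$.

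For $t\geq0$ we have $q(e^{t\cL}z)\le q(z)<0$, so $e^{t\cL}z$ does not tend to $0$. Thus $\cL$ has an eigenvalue with nonnegative real part. By Step 2, this real part is positive.
\end{proof}

\section{Unique continuation from the long wave}\label{SB}

\subsection{Carleman estimate}
We use Treves' inequality \cite{Tr}. Let $\psi(x)=(x-x_1)^2/2$, and let $p$ be a complex polynomial of degree at most $3$. For $\phi\in C_c^\infty(\R)$, $\lambda>0$ and $0\le l\le3$,
\begin{equation}\label{tr}
\lambda^l\|e^{\lambda\psi}p^{(l)}(\partial_x)\phi\|_{L^2(\R)}^2\le C\|e^{\lambda\psi}p(\partial_x)\phi\|_{L^2(\R)}^2,
\end{equation}
with an absolute constant $C$. Indeed, the operator $a=\partial_x-\lambda\psi'$ satisfies $[a^*,a]=2\lambda$, and so
\[
\|p(a)h\|_{L^2}^2=\sum_l\frac{(2\lambda)^l}{l!}\|\bar p^{(l)}(a^*)h\|_{L^2}^2.
\]
Comparing this identity for $p$ and for $p^{(l)}$, with $h=e^{\lambda\psi}\phi$, gives \eqref{tr}.

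Let $\mathcal P$ be $i\partial_t+\partial_x^2$ or $\partial_t+\partial_x^3$. Taking the Fourier transform in $t$, we deduce that for $\lambda\ge1$
\begin{equation}\label{carl}
\lambda\int_{\R^2}e^{2\lambda\psi}\big(|\phi|^2+|\phi_x|^2\big)\le C\int_{\R^2}e^{2\lambda\psi}|\mathcal P\phi|^2.
\end{equation}
By mollification, this holds whenever $\phi$ has bounded support in $x$ and $\phi,\phi_x,\mathcal P\phi\in L^2(\R^2)$.

\subsection{Unique continuation property}

\begin{proposition}\label{rigid}
Let $(u,v)\in C(\R;\cH^1)$ be a bounded solution of the equations in \eqref{sys}, with $Gv(t)=0$ for all $t\in\R$. Then $(u,v)$ is a plane wave \eqref{pw}.
\end{proposition}

\begin{proof}
After a translation, $g>0$ on a short open interval $I\ni0$. The hypothesis gives $v=c(t)$ on $I\times\R$.

\emph{Step 1. The solution on $I\times\R$.} On this set the KdV equation reads $c'=\gamma\rho_x$. Hence $\rho=a(t)x+b(t)$, with $a$ and $b$ continuous. Put $j=2\Im(\bar uu_x)$ and $e=4|u_x|^2$. In the sense of distributions, the Schr\"odinger equation gives
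\[
\rho_t+j_x=0,\qquad j_t+(e-\rho_{xx})_x=-2\rho\,(\alpha v+\beta\rho)_x.
\]
On $I\times\R$ it follows that $\partial_x^3j=0$, and then that $\partial_x^4e=0$. Both $j$ and $e$ are continuous in $t$ with values in $L^1$. So for each $t$ they are real polynomials in $x\in I$.

We also have $\rho e=j^2+\rho_x^2$ almost everywhere. Therefore
\[
(ax+b)\,e=j^2+a^2
\]
as polynomials. If $a(t)\ne0$, evaluation at $x=-b/a$ gives a contradiction. Thus $a\equiv0$ and $c$ is constant. Moreover, $j=j_1(t)x+j_0(t)$ with $b'=-j_1$.

If $b\equiv0$, then $u=0$ on $I\times\R$. Otherwise, consider a component of $\{t:b(t)>0\}$. There $e=j^2/b$, and so $j_t+2j_1j/b=0$. In particular $j_1'=-2j_1^2/b$, which gives $(1/b)''=0$. An affine function cannot tend to infinity at a finite time, so the component is all of $\R$. A positive affine function on $\R$ is constant. Hence $b$ is constant, $j_1=0$, and $j_0$ is constant.

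It follows that $u_x=i\xi u$ on $I\times\R$, with $\xi=j_0/(2b)$. In both cases, the equation shows that $u$ agrees on $I\times\R$ with
\[
U=Ae^{i\xi x-i(\xi^2+\alpha c+\beta|A|^2)t}
\]
for some $A\in\mathbb C$ and $\xi\in\R$. The pair $(U,c)$ solves the undamped system on $\R^2$.

\emph{Step 2. Regularity of $y=v-c$.} This is Kato's smoothing argument. We have $y_t+y_{xxx}=h$, with $h\in L^\infty(\R;L^2(\T))$. Choose $\varphi\in C^\infty(\T)$ with $\varphi'=1$ outside a compact subinterval of $I$. Since $y$ vanishes on $I$,
\[
\frac32\|y_{xx}\|^2=-\frac12\frac d{dt}\int_\T\varphi y_x^2-\int_\T(\varphi y_x)_x\,h.
\]
We apply this identity to mollifications of $y$ in $x$ and pass to the limit. The result is $\sup_t\int_t^{t+1}\|y_{xx}\|^2<\infty$.

\emph{Step 3. Propagation.} Regard $w=u-U$ and $y$ as functions on $\R^2$. They vanish on $I\times\R$. Since $u$, $v$, $U$ and $U_x$ are bounded,
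\[
|iw_t+w_{xx}|+|y_t+y_{xxx}|\le C\big(|w|+|w_x|+|y|+|y_x|\big).
\]
Let $\chi_0(x)$ be a smooth cutoff, equal to $1$ on $[0,4\pi]$ and supported in $I\cup[0,4\pi+1]$. Apply \eqref{carl}, with $x_1=4\pi+1$, to $\chi_0\langle t\rangle^{-1}w$ and to $\chi_0\langle t\rangle^{-1}y$, and add the two inequalities. Step 2 shows that these functions are admissible.

For large $\lambda$, the left side absorbs the terms coming from the differential inequality and from $\partial_t\langle t\rangle^{-1}$. The remaining terms contain derivatives of $\chi_0$. They are supported in $4\pi\le x\le4\pi+1$, where $\psi\le1/2$. Hence
\[
\int_\R\int_0^{4\pi}e^{2\lambda\psi}\langle t\rangle^{-2}\big(|w|^2+|y|^2\big)\,dx\,dt\le Ce^{\lambda}.
\]
Since $\psi>1/2$ on $(0,4\pi)$, letting $\lambda\to\infty$ gives $(u,v)=(U,c)$ on $(0,4\pi)\times\R$. The condition $[v]=0$ forces $c=0$. Periodicity forces $\xi\in\Z$, unless $A=0$.
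\end{proof}

\end{document}
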